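\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,braket,enumerate}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Exponential quantum speedup for the high-frequency Helmholtz equation\\
in smooth media with weak fine structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multilevel preconditioners allow quantum computers to solve coercive elliptic equations at a cost polylogarithmic in the grid size.
They do not cover the Helmholtz equation at large wavenumber~$k$, and by themselves they imply no classical hardness.
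Here we block-encode the solution operator of the heterogeneous Helmholtz equation, on a torus of fixed dimension, with $\polylog k$ gates and queries.
The medium is a background of bounded contrast, given by trigonometric polynomials of degree $\polylog k$, plus arbitrary fine structure of size $k^{-1}\polylog k$.
The solution operator is assumed to have norm at most $k^{-1}\polylog k$, which weak absorption guarantees.
The method inverts a complex-shifted operator in a frame of wave packets.
For these media we prove that estimating the intensity in a rectangle to inverse-polylogarithmic precision is BQP-complete in two dimensions.
We also prove an unconditional separation in dimensions $d=2,3$.
The power that a weakly scattering two-phase medium absorbs from a plane-wave source can be estimated to a fixed small error with $\cO(1)$ quantum queries, while the classical randomized query complexity is $k^{(d-1)/2}$ up to a logarithmic factor.
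\end{abstract}
\maketitle

The Helmholtz equation governs time-harmonic waves in acoustics, optics and seismology.
At wavenumber $k$ in $d$ dimensions, a grid that resolves the waves has $\Omega(k^d)$ points, whatever accuracy is sought.
Quantum linear-system algorithms~\cite{HHL,GSLW} store such a grid in $\cO(\log k)$ qubits, but their cost grows with the condition number, which is polynomial in~$k$.
For coercive elliptic equations, Bagherimehrab \textit{et al.}~\cite{BNW} proposed removing this dependence with a wavelet preconditioner, and gave the name `fast-solvable' to equations whose cost becomes polylogarithmic.
Well-normalized block encodings of multilevel-preconditioned operators are constructed in Refs.~\cite{DP,BFB}.

That work raises two questions.
The first is whether the high-frequency Helmholtz equation in a heterogeneous medium is fast-solvable.
It is not coercive, and it is notoriously hard to precondition~\cite{EG}.
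Resonant and nonresonant modes lie in the same octave, so a rescaling of wavelet levels does not separate them.
Constant-coefficient operators can be inverted with the quantum Fourier transform (QFT)~\cite{TAWL}, and Ref.~\cite{Sol} obtains polylogarithmic Helmholtz circuits by preparing states on the dispersion manifold.
However, treating an order-one variation of the medium as a perturbation costs a factor of order~$k$.

The second question is whether a fast solver in fixed dimension can be exponentially faster than \emph{every} classical algorithm.
If the grid size is polynomial in the inverse accuracy, the gain is only polynomial~\cite{MP}.
For heterogeneous media, Refs.~\cite{DP,BFB,CJK} compare with particular classical methods, and Ref.~\cite{CJK} asks whether a large advantage over all of them is possible.
The exponential speedup for coupled oscillators~\cite{BBK} uses networks that are not local in fixed dimension.

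In this paper, we answer both questions affirmatively for stable Helmholtz problems on a torus, in media that consist of a smooth background and weak but arbitrary fine structure.
Theorem~\ref{thm:alg} gives a solver with cost polylogarithmic in~$k$.
Theorem~\ref{thm:bqp} shows that the problem it solves is BQP-complete in two dimensions.
Theorem~\ref{thm:sep} gives an unconditional query separation in which only $k$ grows and all other parameters are constants.
All three concern the solution of the differential equation itself, so discretization errors are included.
We know of no earlier hardness result of either kind for the Helmholtz equation.

The solver keeps the plan of Ref.~\cite{BNW}, which is to precondition in an auxiliary system of coordinates, but changes both ingredients.
The preconditioner is the inverse of the background operator with added absorption.
This is the classical shifted preconditioner~\cite{EVO,GGS}, which we combine with a linear-system algorithm as in Ref.~\cite{TAWL}.
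The task is to apply it quickly.
We write it as an average of short-time propagators, each of which is sparse in a frame of Gaussian wave packets.
Such sparsity goes back to Refs.~\cite{CF,CD}, and our error estimate follows the analysis of Gaussian beams~\cite{Hel,LRT}.
Quantum wave-packet transforms appear in Refs.~\cite{NLY,PL}, and Ref.~\cite{PL} suggests using them for wave equations.

The hardness proof builds an optical computer inside the medium.
Qubits are digits of a beam's position, as in optical simulations of circuits~\cite{CAK}, and gates come from alternating phase masks and Fourier transforms, as in Forrelation~\cite{AA}.
The obstacle is that a weak mask must be thick, and diffraction inside it ruins the gate.
We remove the diffraction with a smooth background that magnifies the beam exponentially at every mask.
The unconditional separation adapts the Gaussian method of Refs.~\cite{RT,Wu} to Bragg scattering.

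\textit{Notation}.---The domain is the torus $[-\pi,\pi)^d$, and $\norm{\cdot}$ is the $L^2$ norm or the operator norm.
The wavenumber $k$ is a sufficiently large integer, and $n:=\lceil\log_2k\rceil$.
Constants, including those in $\cO$ and $\poly$, depend only on~$d$.
We put $e_\xi:=(2\pi)^{-d/2}\ee^{\ii\xi\cdot x}$ for $\xi\in\mathbb Z^d$, and $\Pi$ projects onto the modes $|\xi|\le4k$.

Divide the torus into $N^d$ equal cells, where $N\ge k^2$ is a power of two.
A \emph{grid function} is constant on each cell.
The normalized indicators of the cells are identified with the basis states of $d\log_2N$ qubits, and operators on grid functions are extended by zero to~$L^2$.
An $(\alpha,\varepsilon)$-block-encoding of an operator $B$ on $L^2$ is a circuit $U$ with $\norm{B-\alpha\bra0U\ket0}\le\varepsilon$, where $\ket0$ is a state of the ancillas.

\textit{Outline}.---We specify the equations, construct the preconditioner and the frame, and bound the cost.
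We then state the two hardness results and discuss the limitations.
The proofs are in the appendices.

\textit{Admissible equations}.---We consider
\begin{equation}\label{eq:helm}
-\nabla\cdot(a\nabla u)-(k^2\eta+kq)\,u=kb,\qquad\norm b=1 .
\end{equation}
The squared refractive index is $\eta+q/k$.
Dividing by $k$ gives $Au=b$, where
\begin{equation}
A:=H-q,\qquad H:=-k^{-1}\nabla\cdot a\nabla-k\eta .
\end{equation}
For parameters $1\le D,Q,R\le k^{1/(30d)}$, we call the equation \emph{admissible} if it has
\begin{enumerate}[(I)]
\item a smooth background: the real symmetric matrix $a$ and the real function $\eta$ are trigonometric polynomials of degree at most $D$ in each variable, with listed $\cO(n)$-bit coefficients, and $\frac12\le a\le2$, $|\eta|\le2$;
\item weak fine structure: $q$ is a complex grid function with $|q|\le Q$, whose $\cO(n)$-bit values are returned by an oracle;
\item stability: $A$ is invertible and $\norm{A^{-1}}\le R$.
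\end{enumerate}
No regularity of $q$ is assumed.
Although $q/k$ is small, it acts over order $k$ wavelengths and changes the solution at order one.
A fixed analytic $\eta$ lies within $k^{-2}$ of a trigonometric polynomial of degree $\cO(n)$, and this replacement changes $A$ by only~$1/k$.
Condition (III) holds whenever $\operatorname{Im}q\ge1/R$, because then $A$ and $A^\dagger$ are bounded below by~$1/R$.
It also allows the absorption to be confined to a layer.

\textit{The preconditioner}.---Let $\tau:=c/D^2$ for a small constant $c>0$, and let $\Gamma:=Q+n/\tau$.
We precondition with
\begin{equation}\label{eq:P}
P:=(H-\ii\Gamma)^{-1}=\ii\int_0^\infty\ee^{-\Gamma t}\ee^{-\ii tH}\,\dd t .
\end{equation}
With $w:=\ii\Gamma-q$, the preconditioned operator is $A_P:=1+Pw$.

\begin{lemma}\label{lem:precond}
For an admissible equation, $A^{-1}=A_P^{-1}P$, $\norm{A_P}\le3$ and $\norm{A_P^{-1}}\le3R\Gamma$.
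Moreover, $\norm{P-\Pi P\Pi}=\cO(D^{d+1}/k)$.
\end{lemma}

Only times $t\le\tau$ matter in Eq.~\eqref{eq:P}.
Even so, generic Hamiltonian simulation would take about $k\tau$ steps, since $\norm{H\Pi}$ is of order~$k$.

\textit{The wave-packet frame}.---For a phase-space point $\lambda=(y,p)$, let $g_\lambda$ be the periodization of
\begin{equation}
(k/\pi)^{d/4}\exp\!\big(\ii kp\cdot(x-y)-k|x-y|^2/2\big).
\end{equation}
Choose powers of two $s$ and $L$ with $\sqrt k/(2n)<s\le\sqrt k/n$ and $n\sqrt k\le L<2n\sqrt k$.
Let $\Lambda$ consist of the points with $y\in(2\pi/L)\mathbb Z_L^d$, $kp\in s\mathbb Z^d$ and $|p|\le5$.
The wave-packet transform is
\begin{equation}
W:=(s/L)^{d/2}\sum_{\lambda\in\Lambda}\ket\lambda\bra{g_\lambda}.
\end{equation}

\begin{lemma}\label{lem:frame}
We have $\norm W\le2$ and $\norm{W^\dagger W\Pi-\Pi}\le1/k$.
The map $W\Pi$ has an $(n^{\cO(1)},\cO(1/k))$-block-encoding with $\poly(\log N)$ gates.
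\end{lemma}

During the time $\tau$, each packet follows a ray and keeps roughly its shape.
It therefore overlaps only a few other packets, and we can find them by tracing that one ray.

\begin{lemma}\label{lem:sparse}
For an admissible equation and $0\le t\le\tau$, there is a matrix $K_t$ such that
\begin{equation}
\norm{W\ee^{-\ii tH}W^\dagger-K_t}=\cO(D/\sqrt k).
\end{equation}
Each row and column of $K_t$ has $\cO(n^{4d})$ nonzero entries, all of modulus at most one.
Given $t$ and a row or column index, these entries and their positions are computable in time $\poly(D,n)$.
\end{lemma}

\textit{Complexity}.---To apply $P$, we prepare a superposition of times $t$, apply $W\Pi$, apply $K_t$, and transform back.
The ray tracing runs reversibly, on all packets in superposition.

\begin{lemma}\label{lem:P}
For an admissible equation, $P$ has an $(n^{\cO(1)}/\Gamma,\cO(D/\sqrt k))$-block-encoding with $\poly(D,\log N)$ gates.
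\end{lemma}

Inverting $A_P$ now gives the solver.

\begin{theorem}\label{thm:alg}
Fix $d\ge1$, and let Eq.~\eqref{eq:helm} satisfy (I)--(III) with $1\le D,Q,R\le k^{1/(30d)}$.
Then $A^{-1}$ has an $(Rn^{\cO(1)},k^{-1/4})$-block-encoding that uses
\begin{equation}
R\,(Q+D^2)\,n^{\cO(1)}
\end{equation}
queries to $q$ and $RQ\poly(D,\log N)$ other gates.

Suppose also that a circuit $\mathcal P_b$ prepares the grid function $b$, and that an observable $M$ has a $(1,0)$-block-encoding.
For $\varepsilon\ge k^{-1/5}$, the value $\braket{u|M|u}$ can be estimated within $\varepsilon$, with probability $2/3$, from $R^2n^{\cO(1)}/\varepsilon$ uses of these three circuits.
\end{theorem}

The equation is thus fast-solvable when $D$, $Q$, $R$ and $\log N$ are $\polylog k$.
If also $\norm u\ge1/\polylog k$, amplitude amplification~\cite{BHMT} prepares the normalized solution at polylogarithmic cost.
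The linear dependence on $Q$ cannot be improved.

\begin{lemma}\label{lem:Q}
For admissible equations with $a=\eta=1$ and $\operatorname{Im}q=1$, estimating the intensity in a fixed slab within a small constant requires $\Omega(Q)$ quantum queries in the worst case, as $Q\to\infty$.
\end{lemma}

So $k^{-1}\polylog k$ is the largest size at which \emph{arbitrary} perturbations of the index are fast-solvable.

\textit{BQP-completeness}.---An instance of \textsc{Helmholtz intensity} is an admissible equation with
\begin{equation}
d=2,\quad k=2^n,\quad N=k^2,\quad a=1,\quad\operatorname{Im}q\ge1 .
\end{equation}
Here $n$ is given in unary, $q$ by a Boolean circuit, and $b$ by~$\mathcal P_b$.
The instance also specifies a rectangle $\mathcal B$ made of cells and numbers $\theta,\varepsilon$, with $D,Q,1/\varepsilon\le n^{20}$.
The task is to decide whether $\int_{\mathcal B}|u|^2$ is at least $\theta+\varepsilon$ or at most $\theta-\varepsilon$, given that one of these holds.

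\begin{theorem}\label{thm:bqp}
The promise problem \textsc{Helmholtz intensity} is BQP-complete.
It remains so when the absorption $\operatorname{Im}q$ is spatially constant, $b$ is a windowed plane wave with a Gaussian profile, and $\eta$, $b$ and $\mathcal B$ depend only on~$n$.
\end{theorem}

In particular, the computation is not hidden in the source or in the observable.
A classical algorithm with the polylogarithmic cost of Theorem~\ref{thm:alg} would decide every problem in BQP in polynomial time.

\textit{An unconditional separation}.---Take $a=\eta=1$, $k=2^n$, $N=k^3$ and $b=e_{\xi_0}$ with $\xi_0=(0,\dots,0,k)$.
Let $q=\ii+\alpha V$, where the oracle gives a grid function $V$ with values~$\pm1$.
This is a two-phase medium with uniform absorption, and $\norm u^2$ is the absorbed power.

\begin{theorem}\label{thm:sep}
Let $d\in\{2,3\}$.
There are constants $\alpha,\varepsilon_0>0$ such that, for these media, estimating $\norm u^2$ within $\varepsilon_0$ with probability $2/3$ takes $\cO(1)$ quantum queries and $\polylog k$ gates.
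Its classical randomized query complexity is
\begin{equation}
\Omega\big(k^{(d-1)/2}/\sqrt{\log k}\big)\quad\text{and}\quad\cO\big(k^{(d-1)/2}\big).
\end{equation}
\end{theorem}

The proof compares a random medium tuned to scatter the incident wave resonantly with one that is slightly detuned.
Their mean absorbed powers differ by a constant, but their pair correlations differ by only $\cO(k^{-(d-1)/2})$.

\textit{Conclusion and discussion}.---Coercivity is not needed for fast solvability.
With wave packets in place of wavelets, stable high-frequency problems in smooth media with weak fine structure can be solved at polylogarithmic cost.
In this class, a scalar second-order elliptic equation in the plane already has the full power of quantum computation.
This does not conflict with Ref.~\cite{MP}, because the grid is set by the wavelength and not by the accuracy.

The results are asymptotic.
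The powers of $\log k$ are large, and we claim no practical crossover.
Both hardness results use the fine structure~$q$.
Errors are additive for $\norm b=1$, so Theorem~\ref{thm:alg} is informative for beams and other sources with a substantial resonant part.
Point sources need a separate preparation step, for which Ref.~\cite{Sol} is a natural starting point.
Obstacles and strong interfaces are not covered.
Lemma~\ref{lem:Q} rules out arbitrary ones, but a few analytic interfaces might be handled by adding reflected and refracted rays to~$K_t$.

\onecolumngrid
\appendix

\section{The preconditioned operator}

\begin{proof}[Proof of Lemma~\ref{lem:precond}]
The operator $H$ is self-adjoint, so $\norm P\le1/\Gamma$.
Also $\norm w\le2\Gamma$, which gives $\norm{A_P}\le3$.
Since $A=(H-\ii\Gamma)+w$, we have $(1+Pw)A^{-1}=P=A^{-1}(1+wP)$.
These identities show that $1-A^{-1}w$ is a two-sided inverse of $A_P$ and that $A^{-1}=A_P^{-1}P$.
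The inverse has norm at most $1+2R\Gamma\le3R\Gamma$.

For the last claim, let $(H\pm\ii\Gamma)u=f$ with $\norm f=1$, so that $\norm u\le1$.
By (I), every $v$ in the domain of $H$ satisfies
\begin{equation}\label{eq:garding}
\braket{v|H|v}\ge\norm{\nabla v}^2/(2k)-2k\norm v^2 .
\end{equation}
As $\braket{u|H|u}=\operatorname{Re}\braket{u|f}\le1$, we get $\norm{\nabla u}=\cO(k)$.
Let $\chi$ be the Fourier multiplier $\min\{1,\max\{0,|\xi|/k-3\}\}$, and put $v:=\chi u$.
Then $\norm v\le\norm{\nabla v}/(3k)$, so Eq.~\eqref{eq:garding} gives
\begin{equation}
\frac{\norm{\nabla v}^2}{4k}\le\braket{v|H|v}
=\operatorname{Re}\Big(\braket{v|\chi f}+k^{-1}\braket{\nabla v|[a,\chi]\nabla u}-k\braket{v|[\eta,\chi]u}\Big).
\end{equation}
We have $\norm{[\ee^{\ii j\cdot x},\chi]}\le|j|/k$.
Summing over the $\cO(D^d)$ Fourier modes of $a$ and $\eta$ bounds both commutators by $\cO(D^{d+1}/k)$.
The right side is therefore $\cO(D^{d+1}\norm{\nabla v}/k)$.
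Hence $\norm{\nabla v}=\cO(D^{d+1})$ and $\norm{(1-\Pi)u}\le\norm v=\cO(D^{d+1}/k)$.
The two choices of sign bound $(1-\Pi)P$ and $(1-\Pi)P^\dagger$, which proves the claim.
\end{proof}

\section{Wave packets and their propagation}

We use the following result~\cite[Lemma~48]{GSLW}.
Suppose a matrix has at most $\varrho$ nonzero entries in each row and column, all of modulus at most one.
Then it has a block encoding with normalization $\varrho$ that makes $\cO(1)$ calls to circuits for the positions and values of these entries.
The number of other gates is polylogarithmic in the dimension and the inverse error.

\subsection{The frame}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
A Gaussian integral gives
\begin{equation}\label{eq:coef}
\braket{e_\xi|g_\lambda}=(\pi k)^{-d/4}\,\ee^{-|\xi-kp|^2/(2k)}\,\ee^{-\ii\xi\cdot y}.
\end{equation}
First omit the restriction $|p|\le5$.
In $\braket{e_\xi|W^\dagger W|e_{\xi'}}$, the sum over $y$ vanishes unless $\xi\equiv\xi'\pmod L$.
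In that case the entry is
\begin{equation}
\frac{s^d}{(\pi k)^{d/2}}\,\ee^{-|\xi-\xi'|^2/(4k)}\sum_{kp\in s\mathbb Z^d}\ee^{-|kp-(\xi+\xi')/2|^2/k}
=\ee^{-|\xi-\xi'|^2/(4k)}\big(1+\cO(\ee^{-\pi^2n^2})\big)
\end{equation}
by Poisson summation.
Since $L^2\ge n^2k$, the row sums give $\norm{W^\dagger W-1}=\cO(\ee^{-n^2/4})$.
By Eq.~\eqref{eq:coef}, the rows of $W\Pi$ with $|p|>5$ have total Hilbert--Schmidt norm $\ee^{-\Omega(k)}$.
Removing them proves the first two claims.

Let $E\ket\xi:=e_\xi$ for $|\xi|\le4k$, so that $\Pi=EE^\dagger$.
Let $E_N\ket\xi$ be the grid function obtained by sampling $e_\xi$ at the lower corner of each cell.
The isometry $E_N$ is a restriction of the QFT.
The discrete Parseval identity, applied at each fixed offset within the cells, gives $\norm{E-E_N}=\cO(k/N)=\cO(1/k)$.
It therefore suffices to block-encode $WE$.
By Eq.~\eqref{eq:coef}, this map is
\begin{equation}
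\ket\xi\mapsto\sum_p\Big(\frac{s^2}{\pi k}\Big)^{d/4}\ee^{-|\xi-kp|^2/(2k)}\ket p\ket{\xi\bmod L},
\end{equation}
followed by the QFT over $\mathbb Z_L^d$ on the second register.
Dropping the terms with $|\xi-kp|>n\sqrt k$ costs $k^{\cO(1)}\ee^{-n^2/2}$.
What remains has $\cO(n^{2d})$ explicit entries per column and $\cO(1)$ per row, so the sparse-matrix result applies.
\end{proof}

\subsection{The sparse propagator}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
\textit{One packet.}
Let $h(x,p):=p\cdot a(x)p-\eta(x)$.
We approximate $\ee^{-\ii tH}g_\lambda$ by the periodization $g_\lambda(t)$ of
\begin{equation}
G:=(k/\pi)^{d/4}B\,\ee^{\ii k\Phi},\qquad
\Phi:=S+p\cdot(x-y)+\tfrac12(x-y)\cdot Z(x-y).
\end{equation}
The parameters start from $(y,p)=\lambda$, $S=0$, $Z=\ii I$, $B=1$, and solve
\begin{equation}\label{eq:rays}
\begin{gathered}
\dot y=h_p,\qquad\dot p=-h_x,\qquad\dot S=p\cdot h_p-h,\\
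\dot Z=-(h_{xx}+h_{xp}Z+Zh_{px}+Zh_{pp}Z),\qquad
\dot B=-B\big[(\nabla\cdot a)\cdot p+\tr(aZ)\big],
\end{gathered}
\end{equation}
with all coefficients evaluated at $(y,p)$.

Let $|p(0)|\le6$, and consider the complex region $|y-y(0)|\le1/D$, $|p-p(0)|\le1$, $\norm{Z-\ii I}\le1$, $|B-1|\le1$.
There, by Bernstein's inequality, derivatives of $a$ and $\eta$ of order $j$ are $\cO(D^j)$.
Thus $\dot y$ and $\dot S$ are $\cO(1)$, and the other right sides are $\cO(D^2)$.
For small $c$, the solution is holomorphic in $|t|\le2\tau$ and stays within half of these bounds.
The linearized ray equations have coefficients $\cO(D^2)$, so the Jacobian of the ray map $\kappa_t:\lambda\mapsto(y(t),p(t))$ is within $1/2$ of the identity.
For real $|t|\le\tau$, on the convex set $\mathbb R^d\times\{|p|\le6\}$, this gives
\begin{equation}\label{eq:lip}
|\kappa_t(\lambda)-\kappa_t(\lambda')|\ge\tfrac12|\lambda-\lambda'| .
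\end{equation}
In particular, the points $\kappa_t(\lambda)$, $\lambda\in\Lambda$, and their periodic copies are separated by $\Omega(1/(n\sqrt k))$.

Direct differentiation gives
\begin{equation}
(\ii\partial_t-H)G=(-kE_3+\ii E_1)G,\qquad
E_3:=\partial_t\Phi+h(x,\nabla\Phi),\qquad E_1:=\dot B/B+\nabla\cdot(a\nabla\Phi).
\end{equation}
Equations~\eqref{eq:rays} say exactly that $E_1$, $E_3$ and the first two derivatives of $E_3$ vanish at $x=y$.
Derivatives of $E_3$ of order $j\ge3$ are $\cO(D^j(1+|x-y|)^2)$.
Derivatives of $E_1$ of order $j\ge1$ are $\cO(D^{j+1}(1+|x-y|))$.
Put $v:=\sqrt k(x-y)$.
By Taylor's theorem and $D\le\sqrt k$, the function $-kE_3+\ii E_1$ and its $v$-derivatives of any fixed order are $\cO(D^3k^{-1/2}(1+|v|)^5)$.
Since $\operatorname{Im}Z\ge1/2$, it follows that
\begin{equation}\label{eq:res}
(\ii\partial_t-H)G=\frac{D^3}{\sqrt k}\;k^{d/4}\ee^{\ii kp\cdot(x-y)}\varphi_{\lambda,t}\big(\sqrt k(x-y)\big),
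\end{equation}
where each Schwartz seminorm of $\varphi_{\lambda,t}$ is bounded by a constant.

\textit{All packets.}
Take two functions of the form~\eqref{eq:res}, without the factor $D^3/\sqrt k$, whose centers $(y,p)$ are a distance $\rho$ apart.
Their inner product on $\mathbb R^d$ is $\cO((1+\sqrt k\rho)^{-2d-1})$.
The decay in position comes from the decay of $\varphi$, and the decay in momentum from integration by parts.
An inner product on the torus is a sum of such terms over periodic copies.
By the separation of the centers, the Gram matrix has absolute row sums $\cO(n^{2d})$, and hence norm $\cO(n^{2d})$.

Define $W_t^\dagger\ket\lambda:=(s/L)^{d/2}g_\lambda(t)$.
Since $(s/L)^{d/2}\le n^{-d}$, we obtain $\norm{(\ii\partial_t-H)W_t^\dagger}=\cO(D^3/\sqrt k)$.
Duhamel's formula then yields
\begin{equation}
\norm{\ee^{-\ii tH}W^\dagger-W_t^\dagger}=\cO(\tau D^3/\sqrt k)=\cO(D/\sqrt k).
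\end{equation}
It remains to approximate $WW_t^\dagger$, whose entries are $(s/L)^d\braket{g_{\lambda'}|g_\lambda(t)}$.

\textit{Sparsity.}
On $\mathbb R^d$, this overlap is an explicit Gaussian integral.
Write $\lambda'=(y',p')$ and $\zeta:=\sqrt k\,[\,y'-y(t)+\ii(p(t)-p')\,]$.
The modulus of the overlap is at most a constant times
\begin{equation}
\exp\Big(\tfrac12\operatorname{Re}\big[\zeta^{T}(I-\ii Z)^{-1}\zeta\big]-\tfrac12|\operatorname{Re}\zeta|^2\Big)\le\ee^{-|\zeta|^2/6},
\end{equation}
because $\norm{Z-\ii I}\le\frac12$ implies $\norm{(I-\ii Z)^{-1}-\frac12I}\le\frac16$.
Compute $\kappa_t(\lambda)$ within $1/k$ by a fixed procedure.
Keep only the $\lambda'$ within $n/\sqrt k$ of the computed point, and only the nearest periodic copy.
As $|\Lambda|=k^{\cO(1)}$, the discarded part has norm $k^{\cO(1)}\ee^{-\Omega(n^2)}$.
Rounding the remaining entries within $k^{-2}$ defines~$K_t$.

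Each column has $\cO(n^{4d})$ entries.
By Eq.~\eqref{eq:lip}, every entry of row $\lambda'$ has $\lambda$ within $4n/\sqrt k$ of $\kappa_{-t}(\lambda')$.
We list the row by tracing this ray backward and applying the forward test to each of the $\cO(n^{4d})$ candidates.

\textit{Computation.}
All these steps, including the phase $kS$, need the solution of Eq.~\eqref{eq:rays} to $\cO(n)$ bits.
The solution is bounded and holomorphic for $|t|\le2\tau$, so its Taylor polynomial of degree $\cO(n)$ is accurate enough for $|t|\le\tau$.
Adjoining the variables $\ee^{\pm\ii y_j}$ makes the system polynomial, of degree $\cO(D)$ in $\cO(1)$ variables.
Its Taylor coefficients then follow recursively, using $\poly(D,n)$ operations on numbers with $\poly(D,n)$ bits.
\end{proof}

\section{Complexity analysis}

We use three more standard results.
Normalizations multiply under products of block encodings, and add with the absolute weights under linear combinations~\cite[Lemmas~52 and~53]{GSLW}.
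If a matrix $B$ is encoded with normalization $\alpha\ge1$ and $\norm{B^{-1}}\le\beta$, then $\cO(\alpha\beta\log(\alpha\beta/\varepsilon))$ uses give an $(\cO(\beta),\varepsilon)$-block-encoding of $B^{-1}$~\cite[Theorem~41]{GSLW}.
An expectation value of a matrix encoded with normalization $\alpha$ can be estimated within $\varepsilon$ from $\cO(\alpha/\varepsilon)$ uses, by the Hadamard test and amplitude estimation~\cite{BHMT}.

\subsection{Block encoding of the preconditioner}

\begin{proof}[Proof of Lemma~\ref{lem:P}]
By Lemma~\ref{lem:precond}, we may replace $P$ with $\Pi P\Pi$, since $D^{d+1}/k\le D/\sqrt k$.
Stopping the integral~\eqref{eq:P} at $\tau$ costs at most $\ee^{-n}\le1/k$.
The integrand $\ee^{-\Gamma t}\Pi\ee^{-\ii tH}\Pi$ has derivative $\cO(k)$.
A Riemann sum with step $\Delta t:=4^{-n}\tau$ therefore has error $\cO(1/k)$.
Lemmas~\ref{lem:frame} and~\ref{lem:sparse} give
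\begin{equation}
P=\ii\,(W\Pi)^\dagger\Big(\sum_{j=0}^{4^n-1}\Delta t\,\ee^{-\Gamma j\Delta t}K_{j\Delta t}\Big)(W\Pi)+\cO(D/\sqrt k).
\end{equation}
The weights sum to at most $2/\Gamma$, and their square roots form a product state on the bits of~$j$.
A single circuit, with $j$ as an input, encodes all the $K_{j\Delta t}$ with normalization $\cO(n^{4d})$ and $\poly(D,n)$ gates.
Combining it with the two transforms proves the lemma.
\end{proof}

\subsection{Block encoding of the solution operator}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\tilde P$ be the operator encoded exactly by the circuit of Lemma~\ref{lem:P}.
Put $\delta:=\norm{\tilde P-P}=\cO(D/\sqrt k)$ and $\tilde A_P:=1+\tilde Pw$.
The bounds on $D$, $Q$ and $R$ imply
\begin{equation}
R^2\Gamma^2\delta=\cO(n^2k^{7/30-1/2})=o(k^{-1/4}).
\end{equation}
Since $\norm{\tilde A_P-A_P}\le2\Gamma\delta$, Lemma~\ref{lem:precond} and a Neumann series give $\norm{\tilde A_P^{-1}}\le6R\Gamma$.
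Using $A_PA^{-1}=P$, we find
\begin{equation}
\tilde A_P^{-1}\tilde P-A^{-1}=\tilde A_P^{-1}(\tilde P-P)(1-wA^{-1}),
\end{equation}
which has norm at most $18R^2\Gamma^2\delta=o(k^{-1/4})$.

Both $\tilde P$ and $w$ preserve the grid functions and their orthogonal complement, and $\tilde P$ vanishes on the latter.
So it suffices to invert $\tilde A_P$ on grid functions.
There, two queries encode $w$ with normalization $2\Gamma$, and rounding its rotation angles to $\cO(n)$ bits has a negligible effect by (III).
This encodes $\tilde A_P$ with normalization $n^{\cO(1)}$.
Its inverse is encoded within $1/k$, with normalization $\cO(R\Gamma)$, from $R\Gamma n^{\cO(1)}$ uses.
Multiplying by $\tilde P$ gives normalization $Rn^{\cO(1)}$.
The stated costs follow from $\Gamma=\cO(Q+nD^2)$.

If $\tilde S$ is the encoded approximation of $A^{-1}$, then $\braket{b|\tilde S^\dagger M\tilde S|b}$ is within $3Rk^{-1/4}\le\varepsilon/2$ of $\braket{u|M|u}$.
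Estimating it within $\varepsilon/2$ proves the second statement.
\end{proof}

\subsection{The dependence on $Q$}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Let all data depend on one coordinate $z$, and take bits $x_1,\dots,x_S$.
Divide $[2,3]$ into $S$ equal intervals.
On the $j$th interval, let $f$ be a rescaled smooth bump of integral $\pi x_j$, and let $f=0$ elsewhere.
Put $q=\ii+2f$, so that $|q|\le Q$ for a suitable $S=\Theta(Q)$.
Let $b=\ee^{\ii kz}\beta(z)$, where $\beta\ge0$ is a fixed smooth bump supported in $[0,1]$.

The periodic solution of $-2\ii v'-qv=\beta$ is
\begin{equation}
v(z)=\frac{c_1\ee^{-z/2}}{1-(-1)^{x_1+\dots+x_S}\ee^{-\pi}}\qquad\text{for }1\le z\le2,
\end{equation}
with a constant $c_1\ne0$.
Moreover, $A(\ee^{\ii kz}v)=b-k^{-1}\ee^{\ii kz}v''$, $\norm{v''}=\cO(S^2)$ and $\norm{A^{-1}}\le1$.
Thus $\norm{u-\ee^{\ii kz}v}=o(1)$, and this survives rounding $q$ and $b$ to grid functions.
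The intensity in the slab $1\le z\le2$, known within a small constant, determines the parity of the bits.
Each value of $q$ depends on at most one bit, and parity requires $S/2$ quantum queries~\cite{BBC}.
\end{proof}

\section{Proof of BQP-completeness}

Membership in BQP follows from Theorem~\ref{thm:alg} with $R=1$ and $M$ the indicator of~$\mathcal B$.
For hardness, let $U$ be a circuit of at most $m$ Hadamard, $\pi/8$ and controlled-$Z$ gates on $m$ qubits, and let $p_U:=|\braket{0|U|0}|^2$.
Distinguishing $p_U\ge0.9$ from $p_U\le0.1$ is BQP-hard: one amplifies a computation, copies its answer and uncomputes.
By padding, $m$ may be taken large.
In this appendix, $o(1)$ refers to $m\to\infty$, and all bumps and cutoffs are fixed smooth functions computable in polynomial time.

\subsection{Gates from phase masks}

On $L^2(\mathbb R)$, with coordinate $Y$, put $\hat p:=-\ii\partial_Y$ and $H_0:=(\hat p^2+Y^2)/2$.
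Let $g$ be the normalized Gaussian ground state of $H_0$.
The operator $F:=\ee^{-\ii\pi H_0/2}$ satisfies $F^{-1}YF=\hat p$ and $F^4=-1$.
We construct $T=\cO(m^2)$ efficiently computable smooth real masks $f_1,\dots,f_T$ such that
\begin{equation}\label{eq:masks}
|f_j^{(l)}|=\cO(4^{ml})\quad(0\le l\le4),\qquad
\Big|\int_{Y<0}|\phi_{\rm out}|^2-\frac{p_U}2\Big|\le0.01,\qquad
\phi_{\rm out}:=F\ee^{-\ii f_T}\cdots F\ee^{-\ii f_1}g .
\end{equation}
Four consecutive masks $(f,\tilde f,0,0)$ apply $-\ee^{-\ii\tilde f(\hat p)}\ee^{-\ii f(Y)}$.
We may therefore use phases in both position and momentum.

For $j\in\mathbb Z$, let $\ket j$ be the normalized restriction of $g(Y-2^mj)$ to $|Y-2^mj|\le2^m/4$.
These states are orthonormal, and $\norm{g-\ket0}=o(1)$.
Qubit $l$ is the binary digit $\lfloor j/2^l\rfloor\bmod2$, with Pauli operators $X_l$ and~$Z_l$.
A diagonal gate $\ket j\mapsto\ee^{-\ii\vartheta(j)}\ket j$, with $|\vartheta|\le\pi$, is applied exactly by the position mask $\sum_j\vartheta(j)\chi(2^{-m}Y-j)$.
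Here $\chi$ equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

For $0\le l<m$, the operator $B_l:=2\cos(2^{m+l}\hat p)$ maps $\ket j$ to $\ket{j+2^l}+\ket{j-2^l}$.
One of these two terms flips only digit $l$, and the other also flips digit $l+1$.
Hence
\begin{equation}
B_l+Z_{l+1}B_lZ_{l+1}=2X_l,\qquad
\big(\ee^{-\ii\pi B_l/(8J)}Z_{l+1}\big)^{2J}=\ee^{-\ii\pi X_l/4}+\cO(1/J),
\end{equation}
where the second relation is the Trotter formula.
Multiplying $\ee^{-\ii\pi X_l/4}$ on both sides by $\operatorname{diag}(1,\ii)$ gives the Hadamard gate.
With $J$ a large constant multiple of $m$, the masks produce $U\ket0$ within $0.001+o(1)$, up to a phase.
This state is a combination of the $\ket j$ with $0\le j<2^m$.
Among them only $\ket0$ meets $Y<0$, and half of its weight lies there.
This proves Eq.~\eqref{eq:masks}.

\subsection{The lens waveguide}

Put $\mu:=4m$ and $\sigma(t):=c_\mu\ee^{\mu\cos t}$, with $c_\mu$ fixed by $\int_0^{2\pi}\sigma=\pi/2$.
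Then $c_\mu=\Theta(\sqrt\mu\,\ee^{-\mu})$.
Let $I_j$ be the interval of length $\pi$ centered at $(2j-1)\pi$.
On these intervals, $\sigma\le c_\mu$.
Let $V(t,Y):=\sum_{j=1}^T\beta_j(t)f_j(Y)$, where $\beta_j\ge0$ is a translate of a fixed bump of integral one, supported in~$I_j$.
Define $\phi$ by
\begin{equation}\label{eq:phi}
\ii\partial_t\phi=\sigma(t)H_0\phi+V\phi,\qquad\phi(0)=g .
\end{equation}

We first bound its moments.
Let $\phi_l:=(Y-\partial_Y)^l\phi$.
Since $(Y-\partial_Y)^lH_0=(H_0-l)(Y-\partial_Y)^l$, only the commutator with $V$ changes $\norm{\phi_l}$, and
\begin{equation}
\Big|\frac{\dd}{\dd t}\norm{\phi_l}\Big|\le\sum_{i=1}^l\binom li\sup_Y|\partial_Y^iV|\;\norm{\phi_{l-i}} .
\end{equation}
By induction, $\norm{\phi_l}=\cO((4^mT)^l)$ for $l\le4$ and all~$t$.
Expansion in Hermite functions shows that $\norm{\phi_l}$ controls every monomial of degree at most $l$ in $Y$ and $\hat p$ applied to~$\phi$.
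In particular, $\norm{H_0\phi}=\cO(16^mT^2)$.

By Duhamel's formula, crossing $I_j$ multiplies $\phi$ by $\ee^{-\ii f_j}$, up to an error $\cO(c_\mu16^mT^2)$.
Between consecutive intervals the evolution is $\ee^{-\ii\vartheta H_0}$ with $|\vartheta-\pi/2|\le\pi c_\mu$, which acts on $\phi$ as $F$ up to the same error.
Before $I_1$, the state $g$ only gains a phase.
The total error is $\cO(c_\mu16^mT^3)=o(1)$.
So, up to a phase,
\begin{equation}\label{eq:out}
\norm{\phi(t)-\phi_{\rm out}}=o(1)\qquad\text{uniformly for }t\in I_{T+1}.
\end{equation}

The factor $\sigma$, which switches diffraction off at the masks, can be produced by lenses.
Set
\begin{equation}
r:=\sigma^{-1/2},\qquad
\omega:=r^{-4}-\frac{\ddot r}r=\sigma^2-\frac\mu2\cos t-\frac{\mu^2}4\sin^2t,\qquad
\psi(t,y):=r^{-1/2}\ee^{\ii\dot ry^2/(2r)}\phi(t,y/r).
\end{equation}
This is the classical scaling transformation of a time-dependent oscillator~\cite{LR}.
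Substitution in Eq.~\eqref{eq:phi} gives
\begin{equation}\label{eq:psi}
\ii\partial_t\psi=-\tfrac12\partial_y^2\psi+\tfrac12\omega(t)y^2\psi+V(t,y/r)\psi .
\end{equation}
The magnification $r$ is exponentially large at the masks, yet the lens strength satisfies $|\omega|\le\mu^2$.
The quantities $r^{\pm1}$, $\dot r$ and $\dot\omega$ are at most $2^{\cO(m)}$ in modulus.
The moment bounds, together with Eq.~\eqref{eq:psi} and its time derivative, therefore give
\begin{equation}\label{eq:mom}
\norm{\partial_t\psi}+\norm{\partial_t^2\psi}+\max_{i+j\le4}\norm{y^i\partial_y^j\psi}\le2^{\cO(m)}\qquad\text{for all }t .
\end{equation}

\subsection{From the waveguide to the Helmholtz equation}

Let $n:=m^2$ and $k:=2^n$.
Let $\gamma$ be the least power of two with $\gamma\ge n^2T$, so that $\gamma=\cO(n^3)$.
Put $\nu:=\gamma\mu^2$ and $\ell:=\gamma^{-5}$.
For $(x,z)\in[-\pi,\pi)^2$, write $t=\gamma z$ and $y=\sqrt{k\gamma}\,x$.
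Define the medium and the beam by
\begin{equation}\label{eq:medium}
\eta:=1-\gamma^2\omega(t)\frac{\sin^2(\nu x)}{\nu^2},\qquad
q:=\ii n-2\gamma V\big(t,y/r(t)\big),\qquad
\Psi(x,z):=(k\gamma)^{1/4}\psi(t,y).
\end{equation}
Then $|\eta-1|\le\mu^{-2}$, $|q|=\cO(\gamma)$ and $\norm{A^{-1}}\le1$.

Let $\zeta(z)$ rise from zero to one on $[-\ell,\ell]$, with $\zeta'=\ell^{-1}\cos^2(\pi z/2\ell)$ there, and return smoothly to zero on $[2,3]$.
Let $\chi_1(x)$ equal one for $|x|\le1$ and vanish for $|x|\ge2$.
The trial solution and the unnormalized source are
\begin{equation}
\tilde u:=\ee^{\ii kz}v,\qquad v:=\chi_1(x)\zeta(z)\ee^{-nz/2}\Psi(x,z),\qquad
b_0:=-2\ii\,\ee^{\ii kz}\,\mathbf 1_{|z|\le\ell}\,\zeta'(z)\,\Psi(x,0).
\end{equation}
The profile $\Psi(x,0)$ is a Gaussian of unit norm on $\mathbb R$, and $\norm{b_0}^2=(3+o(1))/\ell$.
We have the exact identity
\begin{equation}
\ee^{-\ii kz}A\tilde u=-2\ii\partial_zv-k^{-1}\partial_x^2v+k(1-\eta)v-qv-k^{-1}\partial_z^2v .
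\end{equation}
The derivative of $\ee^{-nz/2}$ in the first term cancels the absorption.
If $\sin^2(\nu x)/\nu^2$ is replaced by $x^2$, Eq.~\eqref{eq:psi} cancels the rest of the first four terms, except where a derivative falls on $\chi_1$ or~$\zeta$.
By Eq.~\eqref{eq:mom}, each of the following remainders has norm at most $2^{\cO(m)}k^{-1/2}$:
\begin{enumerate}[(i)]
\item the term $k^{-1}\partial_z^2v$;
\item the error of the replacement, which is pointwise at most $|\omega|\nu^2y^4|v|/k$;
\item the terms with a derivative of $\chi_1$, which carry a factor $1/k$ and at most one derivative $\partial_x=\sqrt{k\gamma}\,\partial_y$ of $\Psi$;
\item the term with $\zeta'$ on $[2,3]$, where $\ee^{-nz/2}\le1/k$.
\end{enumerate}

The term with $\zeta'$ on $[-\ell,\ell]$ supplies the source.
For $|t|\le1/\mu$, the state $\phi$ is $g$ times a phase, $r=\Theta(\mu^{-1/4})$ and $\dot r/r=\cO(1)$.
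Equation~\eqref{eq:psi} then gives $\norm{\partial_t\psi}=\cO(\mu^2)$.
So for $|z|\le\ell$, the function $\chi_1\ee^{-nz/2}\Psi(\cdot,z)$ is within $\cO(\mu^2\gamma\ell)$ of $\Psi(\cdot,0)$.
The $L^2$ norm of $\zeta'$ is $\cO(\ell^{-1/2})$, and $k=2^{m^2}$.
Therefore
\begin{equation}\label{eq:close}
\norm{\tilde u-A^{-1}b_0}\le\norm{A\tilde u-b_0}\le2^{\cO(m)}k^{-1/2}+\cO(\mu^2\gamma^{-3/2})=o(\gamma^{-1/2}).
\end{equation}

Take the detector $\mathcal B:=\{x<0,\ \gamma z\in I_{T+1}\}$.
On it, $\zeta=1$ and $\ee^{-nz}=1-o(1)$.
The cutoff $\chi_1$ removes weight $o(1)$ by Eq.~\eqref{eq:mom}, and the map from $\phi$ to $\Psi$ preserves the weight on the negative half-line.
With $b:=b_0/\norm{b_0}$, Eqs.~\eqref{eq:masks}, \eqref{eq:out} and~\eqref{eq:close} give
\begin{equation}\label{eq:signal}
\int_{\mathcal B}|u|^2=\frac\ell3\cdot\frac\pi\gamma\Big(\int_{Y<0}|\phi_{\rm out}|^2+o(1)\Big)
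=\frac{\pi}{6\gamma^6}\,(p_U+\delta_U),\qquad|\delta_U|\le0.03 .
\end{equation}

Finally, we put the data in the required format.
In $\sigma^2=c_\mu^2\ee^{2\mu\cos t}$, replace the exponential by its Taylor polynomial of degree $n$, and round the Fourier coefficients of $\eta$ to $\cO(n)$ bits.
Since $\mu=o(n)$, this changes $\eta$ by at most $k^{-2}$, and it gives $D=\cO(n^4)$.
The function $q$ has Lipschitz constant $2^{\cO(m)}\sqrt k$ on the square.
Sampling it on the grid with $N=k^2$ and rounding changes it by $\cO(1/k)$, and the result has a Boolean circuit of size $\poly(m)$.
The source is a phase times a product of two functions whose squares are efficiently integrable.
A circuit of size $\poly(m)$ prepares it within $\cO(1/k)$~\cite{GR}.
These changes alter $u$ by $\cO(1/k)$.

By Eq.~\eqref{eq:signal}, the choices $\theta=\gamma^{-6}/4$ and $\varepsilon=\gamma^{-6}/8$ separate the two cases.
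For large $m$, we have $D,Q,1/\varepsilon\le n^{20}$.
Padding with zero masks makes $T$, and hence $\eta$, $b$ and $\mathcal B$, depend only on~$m$.
This proves Theorem~\ref{thm:bqp}.\hfill$\square$

\section{Proof of the query separation}

Here $H$ is the Fourier multiplier $H(\xi)=(|\xi|^2-k^2)/k$, and $Hb=0$.
Put $G:=(H-\ii)^{-1}$ and $B:=(H^2+1)^{-1}$.
Then $\norm G\le1$, $Gb=\ii b$ and $\operatorname{Im}G=B$.
We have $|H(\xi)|\ge\big||\xi|-k\big|$, and a shell of radius $j\ge1$ and unit width contains $\cO(j^{d-1})$ lattice points.
Hence the Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\norm B_{\rm HS}=\cO(k^{(d-1)/2}).
\end{equation}
For $\alpha\le1/2$, the Born series $A^{-1}=\sum_{j\ge0}(\alpha GV)^jG$ converges.
Since $\norm u^2=\operatorname{Im}\braket{b|A^{-1}|b}$ and the term linear in $\alpha$ is real,
\begin{equation}\label{eq:born}
\big|\,\norm u^2-1+\alpha^2\Sigma(V)\big|\le2\alpha^3,\qquad\Sigma(V):=\braket{Vb|B|Vb}.
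\end{equation}

\subsection{Two random media}

Fix a smooth, even, real function $\varphi$ supported in the unit ball, with $\varphi(0)=1$ and nonnegative Fourier transform $\hat\varphi$.
For $\theta\in\mathbb R^d$, the Fourier coefficients $(2\pi)^{-d}\hat\varphi(\xi-\theta)$ of $\varphi(x)\ee^{\ii\theta\cdot x}$ on the torus form a probability distribution on $\mathbb Z^d$.
Under it, $\E|\xi-\theta|^2=\cO(1)$.
For a constant detuning $\delta\ge0$, let $\pi_\delta$ be the average of these distributions over the sphere $|\theta|=k+\delta$.
Then
\begin{equation}
C_\delta(x):=\cos(\xi_0\cdot x)\sum_\xi\pi_\delta(\xi)\ee^{\ii\xi\cdot x}
=\cos(\xi_0\cdot x)\,\varphi(x)\,\mathcal J\big((k+\delta)|x|\big)
\end{equation}
is a covariance function on the torus with $C_\delta(0)=1$.
Here $\mathcal J$ is the Bessel function $J_0$ for $d=2$, and $\mathcal J(r)=\sin(r)/r$ for $d=3$.
In both cases, $|\mathcal J(r)|+|\mathcal J'(r)|=\cO((1+r)^{-(d-1)/2})$.
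Since $d\le3$, the mean value theorem gives
\begin{equation}\label{eq:covdiff}
\sup_x|C_\delta(x)-C_0(x)|=\cO(\delta\,k^{-(d-1)/2}).
\end{equation}

Let $(X_i)$ be the values, at the cell corners, of the centered Gaussian field with covariance~$C_\delta$.
Given $X$, choose the signs $V_i$ on the cells independently, with means $\frac12\sin X_i$.
Write $\E_\delta$ for the expectation over this medium.
For distinct cells with corners $x_i$ and $x_j$,
\begin{equation}
\E_\delta V_iV_j=\frac{\sinh C_\delta(x_i-x_j)}{4\ee}.
\end{equation}

We claim that the kernel $\E_\delta V(x)V(x')$ is within $\cO(k^{-d/2})$ of $C_\delta(x-x')/(4\ee)$ in $L^2(\dd x\,\dd x')$.
The diagonal cells contribute $\cO(N^{-d/2})$, and sampling at the corners contributes $\cO(k/N)$.
Also $|\sinh C_\delta-C_\delta|\le|C_\delta|^3$, and $\int(1+k|x|)^{-3(d-1)}\dd x=\cO(k^{-d})$.
This proves the claim.
By Eq.~\eqref{eq:HS} and the Cauchy--Schwarz inequality,
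\begin{equation}
\E_\delta\Sigma=\frac1{8\ee}\sum_\xi\pi_\delta(\xi)\Big[\frac1{1+H(\xi)^2}+\frac1{1+H(\xi+2\xi_0)^2}\Big]+\cO(k^{-1/2}).
\end{equation}
The second term contributes $o(1)$ as $k\to\infty$, because $|\xi+2\xi_0|-k\to\infty$ in probability.
By Chebyshev's inequality, the first contributes at least a positive constant for $\delta=0$, and $\cO(\delta^{-2})$ for large~$\delta$.
We can therefore fix constants $\delta$ and $c_0\in(0,1)$ with $\E_0\Sigma-\E_\delta\Sigma\ge c_0$ for all large~$k$.

Set $\alpha$ to be a power of two no larger than $c_0/100$, and $\varepsilon_0:=c_0\alpha^2/10$.
The remainder in Eq.~\eqref{eq:born} is then at most $\varepsilon_0/5$, and
\begin{equation}\label{eq:gap}
\E_\delta\norm u^2-\E_0\norm u^2\ge9\varepsilon_0 .
\end{equation}

\subsection{The classical lower bound}

Take a classical algorithm that estimates $\norm u^2\in[0,1]$ within~$\varepsilon_0$.
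Repeat it a constant number of times, clip the median to $[0,1]$, and accept with that probability.
On every input, the acceptance probability is within $2\varepsilon_0$ of $\norm u^2$.
By Eq.~\eqref{eq:gap}, we can fix its random choices to obtain a Boolean decision tree $\mathcal F$ with $\E_\delta\mathcal F-\E_0\mathcal F\ge5\varepsilon_0$.
The depth $T$ of this tree is at most a constant times the number of queries.

Identify $\mathcal F$ with its multilinear extension.
Sherstov, Storozhenko and Wu~\cite{SSW} proved that, for a Boolean decision tree of depth $T$ on $N'$ variables, the absolute values of the Fourier coefficients of order $l$ sum to at most $C^l\sqrt{\binom Tl(1+\log N')^{l-1}}$, with $C$ an absolute constant.
We use $l=2$, together with the restriction argument of Ref.~\cite{CHHL}.
Let $\bar v$ have entries in $[-\frac12,\frac12]$.
Independently for each $i$, leave variable $i$ free with probability $1/2$, and otherwise fix it to a random sign of mean $2\bar v_i$.
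The restricted trees $\mathcal F_\rho$ have depth at most $T$ and satisfy $\E_\rho\mathcal F_\rho(v)=\mathcal F(\bar v+v/2)$.
Differentiating twice at $v=0$ gives
\begin{equation}\label{eq:level2}
\sum_{i\ne j}|\partial_i\partial_j\mathcal F(\bar v)|=\cO(T\sqrt{\log k}).
\end{equation}

Given $X$, the expectation of $\mathcal F(V)$ is $\Phi(X):=\mathcal F(\frac12\sin X)$.
Let $X^s$ be the centered Gaussian vector with covariance $(1-s)C_0+sC_\delta$.
Gaussian integration by parts gives
\begin{equation}
\E_\delta\mathcal F-\E_0\mathcal F=\frac12\int_0^1\sum_{i\ne j}(C_\delta-C_0)(x_i-x_j)\;\E\,\partial_i\partial_j\Phi(X^s)\,\dd s .
\end{equation}
There are no diagonal terms because the variances agree.
By Eqs.~\eqref{eq:covdiff} and~\eqref{eq:level2}, the right side is $\cO(T\sqrt{\log k}\;k^{-(d-1)/2})$.
Hence $T=\Omega(k^{(d-1)/2}/\sqrt{\log k})$.

\subsection{The upper bounds}

For the classical bound, let $B(x,x')$ be the kernel of $B$, and put $f:=Vb$, which has constant modulus.
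Query $T$ independent uniform points, and average
\begin{equation}
\Xi(x,x'):=(2\pi)^{2d}\operatorname{Re}\big[\overline{f(x)}B(x,x')f(x')\big]
\end{equation}
over all pairs of distinct samples.
The mean is $\Sigma(V)$.
Disjoint pairs are independent.
Two pairs that share one point have covariance $\cO(\norm{Bf}^2)=\cO(1)$, and a single pair has variance $\cO(\norm B_{\rm HS}^2)$.
The average thus has variance $\cO(1/T+k^{d-1}/T^2)$.
So $T=\cO(k^{(d-1)/2})$ queries determine $\Sigma$ within $c_0/20$ with probability $2/3$.
By Eq.~\eqref{eq:born}, this gives $\norm u^2$ within~$\varepsilon_0$.

For the quantum bound, note that $\norm{G-G\Pi}=\cO(1/k)$.
As in the proof of Lemma~\ref{lem:frame}, the QFT and a controlled rotation give a $(1,\cO(1/k))$-block-encoding of $G$, and the QFT prepares $b$ within $\cO(1/k)$.
One query applies~$V$.
Truncating the Born series at constant order encodes $A^{-1}$ within $\varepsilon_0/10$, with normalization at most~$2$.
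Amplitude estimation then gives $\norm u^2$ within $\varepsilon_0$, using $\cO(1)$ queries and $\polylog k$ gates.
This proves Theorem~\ref{thm:sep}.\hfill$\square$

\end{document}
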